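# Online Regression and Its Diffusion Limits: A Relative Error Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the diffusion approximation theorem of Fan, Gong, Li & Sun (2018). As the stepsize vanishes, Stochastic Gradient Descent (SGD) for least squares converges to the gradient flow, and its fluctuations around the minimizer converge to an Ornstein-Uhlenbeck process. One summation by parts shows that the SGD trajectory is a fixed linear transform of a random walk, up to a vanishing *relative* error. A relative error is unchanged by rescaling, so both limits follow together from Donsker's theorem. The convergence holds in path space, and the predictors need only two moments.

## 1 Introduction

In this paper we study streaming data from the linear model

$$y=\mathbf x^\top\boldsymbol\theta_*+\varepsilon, \tag{1.1}$$

with a random predictor $\mathbf x\in\mathbb R^p$ and an unknown parameter $\boldsymbol\theta_*$. The samples $(\mathbf x_k,y_k)$, $k\ge1$, are i.i.d. copies of $(\mathbf x,y)$, and we write $\boldsymbol\Sigma=\mathbb E[\mathbf x\mathbf x^\top]$.

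**Stochastic Gradient Descent** Given a stepsize $\eta>0$ and an initial point $\boldsymbol\theta^{(0)}$ independent of the stream, SGD computes

$$\boldsymbol\theta^{(k)}=\boldsymbol\theta^{(k-1)}+\eta\big(y_k-\mathbf x_k^\top\boldsymbol\theta^{(k-1)}\big)\mathbf x_k. \tag{1.2}$$

Fan et al. (2018) build their analysis of (1.2) on their Theorem 2.4, restated below as Theorem 2.3. It identifies the limit of the iterates over $\mathcal O(1/\eta)$ steps. The limit solves an ordinary differential equation (ODE) at spatial scale $1$, and a stochastic differential equation (SDE) at scale $\sqrt\eta$.

The difficulty is visible in the recursion for $\mathbf u_k=\boldsymbol\theta^{(k)}-\boldsymbol\theta_*$:

$$\mathbf u_k-\mathbf u_{k-1}=-\eta\boldsymbol\Sigma\mathbf u_{k-1}+\eta\varepsilon_k\mathbf x_k+\eta(\boldsymbol\Sigma-\mathbf x_k\mathbf x_k^\top)\mathbf u_{k-1}. \tag{1.3}$$

The first two terms on the right are a linear drift and an i.i.d. noise. The third is a multiplicative noise, which may have infinite variance. Showing that it is small seems to require a bound on the iterates, which in turn depend on it. We avoid this circle by proving only that its accumulated effect is small *compared with the largest error so far*.

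**Contributions**

(i) We prove both parts of the theorem from one inequality, Lemma 2.2. Its proof consists of a summation by parts, a truncation and Doob's inequality. It involves no stopping time, Gronwall inequality, modulus of continuity or moment bound on the iterates. The only limit theorem then needed is Donsker's theorem for i.i.d. sums, whose classical proof we include.

(ii) We use only the stated hypotheses. The original proof passes through the conditional variance of the stochastic gradient, which can be infinite unless $\mathbb E\|\mathbf x\|^4<\infty$. Ours needs $\mathbb E\|\mathbf x\|^2<\infty$ and no moments of the initial point.

(iii) As a complement, we examine the last-iterate mean-square rates of Fan et al. (2018). They hold for the diffusions, but for the discrete iterates they are false without a further moment condition. The proof of the theorem does not use this part.

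**More literature** Limit theorems of this kind go back to Kushner & Huang (1981) and Kushner & Shwartz (1984). We know of three routes to them, all of which apply to more general models than ours.

The first route establishes tightness and identifies the limit, either directly or through a general theorem. Fan et al. (2018) invoke the diffusion approximation theorem of Ethier & Kurtz (2005, §7.4), which rests on martingale problems. Lanconelli & Lauria (2022) proceed similarly under another scaling. See also Bucklew et al. (1993), and the theory of weak convergence of stochastic integrals in Kurtz & Protter (1991).

The second route compares SGD with an additive-noise recursion and controls the remainder by moment bounds on the iterates. A recent example is Keslin & Wu (2026). For least squares, their mean-square Lipschitz condition amounts to $\mathbb E\|\mathbf x\|^4<\infty$.

The third route, which is closest to ours, transfers an invariance principle from the partial sums of the noise to the algorithm (Walk, 1977; Berger, 1997). Carried out path by path for (1.3), it calls for laws of large numbers for the random matrices, a stability estimate for their products, and a blocking argument that uses the regularity of the noise path. We keep the idea of the transfer and replace these steps by Lemma 2.2, which uses no property of the noise path.

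Removing a nondecreasing weight by summation by parts is the device behind Kronecker's lemma. Ivgi et al. (2023, Lemmas 2 and 7) apply it to running maxima of SGD distances in their analysis of parameter-free stepsizes, and we borrow that idea. We have not seen it used to derive diffusion limits.

In §2 we state the relative error bound and the limit theorem. §3 treats the mean-square rates, and §4 concludes. Appendix A collects the standard tools, Appendix B proves the theorem, and Appendix C proves the statements of §3.

## 2 Continuum Framework and Relative Error

We work under the hypotheses of Fan et al. (2018).

**Assumption 2.1.** The pair $(\mathbf x,\varepsilon)$ satisfies:

(i) $\mathbb E[\mathbf x]=0$ and $\mathbb E[\varepsilon\mid\mathbf x]=0$;

(ii) $\operatorname{var}[\varepsilon\mid\mathbf x]=\sigma^2$;

(iii) the smallest eigenvalue $\alpha_X$ of $\boldsymbol\Sigma$ is positive;

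(iv) $\boldsymbol\Sigma$ has unit diagonal;

(v) $\varepsilon$ is sub-Gaussian.

Neither (v) nor $\mathbb E[\mathbf x]=0$ will be used. We write $\|\cdot\|$ for the Euclidean and operator norms, so that $\|\boldsymbol\Sigma\|\le\operatorname{tr}\boldsymbol\Sigma=\mathbb E\|\mathbf x\|^2=p$. Let $\mathbb D$ be the Skorokhod space of right-continuous paths $f:[0,\infty)\to\mathbb R^p$ with left limits, and let $\|f\|_T=\sup_{t\le T}\|f(t)\|$.

Both limiting equations have the form

$$g(t)+\boldsymbol\Sigma\int_0^t g(s)\,\mathrm ds=f(t). \tag{2.1}$$

This is a linear ODE for $\int_0^t g$. The integrating factor $e^{t\boldsymbol\Sigma}$ shows that, for each $f\in\mathbb D$, its unique solution in $\mathbb D$ is $g=Lf$, where

$$(Lf)(t)=f(t)-\int_0^t\boldsymbol\Sigma e^{-(t-s)\boldsymbol\Sigma}f(s)\,\mathrm ds.$$

The map $L$ is linear and sends continuous paths to continuous paths. Since $\int_0^\infty\|\boldsymbol\Sigma e^{-s\boldsymbol\Sigma}\|\,\mathrm ds\le\int_0^\infty\operatorname{tr}(\boldsymbol\Sigma e^{-s\boldsymbol\Sigma})\,\mathrm ds=p$, we have

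$$\|Lf\|_T\le(1+p)\|f\|_T. \tag{2.2}$$

Define the error trajectory and the random walk that drives it by

$$U^\eta(t)=\mathbf u_{\lfloor t/\eta\rfloor},\qquad F^\eta(t)=\mathbf u_0+\eta\sum_{k=1}^{\lfloor t/\eta\rfloor}\varepsilon_k\mathbf x_k.$$

Our one lemma compares $U^\eta$ with $LF^\eta$.

**Lemma 2.2.** Let Assumption 2.1 hold and fix $T>0$. There are random variables $\delta_\eta\ge0$, with $\mathbb E\delta_\eta\to0$ as $\eta\to0^+$, such that

$$\|U^\eta-LF^\eta\|_T\le\delta_\eta\,\|U^\eta\|_T. \tag{2.3}$$

The law of the initial point may depend on $\eta$ in any way.

### 2.1 Weak Convergence at Both Scales

Dividing (2.3) by $1$ or by $\sqrt\eta$ leads to the two parts of the theorem. We write $\boldsymbol\theta^{\eta,(k)}$ for the iterates with stepsize $\eta$, and $\Rightarrow$ for weak convergence as $\eta\to0^+$.

**Theorem 2.3** (Fan et al., 2018, Theorem 2.4)**.** Let Assumption 2.1 hold.

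(i) If $\boldsymbol\theta^{\eta,(0)}\Rightarrow\boldsymbol\Theta^a_0$, then $\boldsymbol\theta^{\eta,(\lfloor t/\eta\rfloor)}$ converges weakly in $\mathbb D$ to the solution of

$$\frac{\mathrm d\boldsymbol\Theta^a(t)}{\mathrm dt}=-\boldsymbol\Sigma\big(\boldsymbol\Theta^a(t)-\boldsymbol\theta_*\big),\qquad\boldsymbol\Theta^a(0)=\boldsymbol\Theta^a_0. \tag{2.4}$$

(ii) If $\eta^{-1/2}(\boldsymbol\theta^{\eta,(0)}-\boldsymbol\theta_*)\Rightarrow\boldsymbol\Theta^b_0$, then $\eta^{-1/2}(\boldsymbol\theta^{\eta,(\lfloor t/\eta\rfloor)}-\boldsymbol\theta_*)$ converges weakly in $\mathbb D$ to the solution of

$$\mathrm d\boldsymbol\Theta^b(t)=-\boldsymbol\Sigma\boldsymbol\Theta^b(t)\,\mathrm dt+\sigma\boldsymbol\Sigma^{1/2}\,\mathrm d\boldsymbol W(t),\qquad\boldsymbol\Theta^b(0)=\boldsymbol\Theta^b_0, \tag{2.5}$$

where $\boldsymbol W$ is a standard Brownian motion in $\mathbb R^p$ independent of $\boldsymbol\Theta^b_0$.

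The limits have continuous paths, so all finite-dimensional distributions converge as well. This covers the coordinatewise notion of convergence stated by Fan et al. (2018).

**Remark.** If $\kappa=\mathbb E\|\mathbf x\|^4$ is finite, the proof of Lemma 2.2 needs no truncation and gives

$$\mathbb E\delta_\eta\le(1+p)\big(4\sqrt{\kappa\eta T}+p\eta\big)\qquad\text{for all }\eta,T>0. \tag{2.6}$$

The relative error then vanishes whenever $\eta\to0$ and $\eta T\to0$. This includes the horizons $T\asymp\log(1/\eta)$ that arise in the two-phase analysis of Fan et al. (2018). The bound does not include the error of replacing the random walk by a Brownian motion.

## 3 Rates for Dense and Sparse Online Regression

Fan et al. (2018) also state mean-square rates of order $p\log N/N$ and, for $s$-sparse $\boldsymbol\theta_*$, of order $s\log N/N$. Their sparse algorithm starts from an offline burn-in estimate and keeps the $k_0$ coordinates of largest magnitude after each update. Such rates do not follow from weak convergence. For the discrete iterates, they cannot be proved under Assumption 2.1 alone.

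**Proposition 3.1.** There is a law of $(\mathbf x,\varepsilon)$ satisfying Assumption 2.1 such that $\mathbb E\|\boldsymbol\theta^{(N)}-\boldsymbol\theta_*\|^2=\infty$ for every $\boldsymbol\theta_*$, every initial point, every $\eta>0$ and every $N\ge2$. This holds for (1.2) and for its truncated version with any $k_0\ge1$.

We next state what does hold. Fix a set $\mathcal A\supseteq\operatorname{supp}(\boldsymbol\theta_*)$ of size $k_0$. Let $\mathbf z$ and $\boldsymbol\psi_*$ be the restrictions of $\mathbf x$ and $\boldsymbol\theta_*$ to $\mathcal A$, and let $\boldsymbol\Sigma_Z=\mathbb E[\mathbf z\mathbf z^\top]$. Let $\boldsymbol\psi^{(k)}$ be the iteration (1.2) with predictors $\mathbf z_k$, started from a fixed point at distance $D$ from $\boldsymbol\psi_*$. From the same point, let $\boldsymbol\Psi$ solve

$$\mathrm d\boldsymbol\Psi(t)=-\eta\boldsymbol\Sigma_Z(\boldsymbol\Psi(t)-\boldsymbol\psi_*)\,\mathrm dt+\eta\sigma\boldsymbol\Sigma_Z^{1/2}\,\mathrm d\boldsymbol W(t).$$

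**Proposition 3.2.** Let Assumption 2.1 hold.

(i) We have $\mathbb E\|\boldsymbol\Psi(N)-\boldsymbol\psi_*\|^2\le e^{-2\alpha_X\eta N}D^2+\eta\sigma^2k_0/2$.

(ii) If also $\mathbb E[\|\mathbf z\|^2\mathbf z\mathbf z^\top]\preceq\eta^{-1}\boldsymbol\Sigma_Z$, then $\mathbb E\|\boldsymbol\psi^{(N)}-\boldsymbol\psi_*\|^2\le e^{-\alpha_X\eta N}D^2+\eta\sigma^2k_0$.

For $\eta=\log N/(\alpha_XN)$, both bounds are at most

$$\frac{D^2}{N}+\frac{\sigma^2}{\alpha_X}\cdot\frac{k_0\log N}{N}.$$

Part (i) with $k_0=p$ is Proposition 2.5 of Fan et al. (2018). Conditioning on an independent burn-in that returns such a set with $k_0=\mathcal O(s)$ gives the sparse rate for the restricted iteration. We do not claim that truncation keeps the support fixed (their Lemma 4.5), and we prove no upper bound for the truncated iteration itself.

## 4 Conclusion

Measured against the running maximum of the error, the multiplicative noise of online regression is controlled by a martingale with bounded coefficients. That martingale vanishes whatever the initial point and the spatial scale. What remains is a fixed linear map applied to a random walk, and this gives the ODE and SDE limits together.

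## A A Primer to the Standard Tools

Everything in this appendix is classical. See Billingsley (1999) for weak convergence in $\mathbb D$.

*Doob's inequality.* A square-integrable martingale in $\mathbb R^p$ satisfies $\mathbb E\max_{k\le n}\|M_k\|^2\le4\,\mathbb E\|M_n\|^2$.

*Continuous mapping.* If $X^\eta\Rightarrow X$, and $\Phi$ is measurable and almost surely continuous at $X$, then $\Phi(X^\eta)\Rightarrow\Phi(X)$. Convergence in $\mathbb D$ to a continuous path is the same as uniform convergence on bounded intervals. Hence $\|\cdot\|_T$ is continuous at every continuous path, and by (2.2) so is $L$.

*Slutsky's lemma.* If $X^\eta\Rightarrow X$ in $\mathbb D$, and $\|Y^\eta-X^\eta\|_T\to0$ in probability for each $T$, then $Y^\eta\Rightarrow X$.

**Proposition A.1** (Donsker's theorem)**.** Let $\xi_k\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Gamma$. Put $S(t)=\sum_{k\le t}\xi_k$ and $B=\Gamma^{1/2}\boldsymbol W$. Then $\sqrt\eta\,S(\cdot/\eta)\Rightarrow B$ in $\mathbb D$.

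For completeness we recall how this follows from the central limit theorem. See Major (1978) for the coupling approach.

*Proof.* Fix $T,\gamma>0$. We have $S(m)/\sqrt m\Rightarrow B(1)$, with equal second moments, so an almost surely convergent realization also converges in $L^2$. Hence for some integer $m$ we can couple $S$ and $B$ on $[0,m]$ with $\mathbb E\|S(m)-B(m)\|^2\le\gamma^2m$. Concatenate independent copies of this coupling and put $\Delta=S-B$. By Doob's inequality,

$$\eta\,\mathbb E\max_{jm\le T/\eta}\|\Delta(jm)\|^2\le4\gamma^2T.$$

The variables $Y_j=\sup_{t\le m}\|\Delta(jm+t)-\Delta(jm)\|$ are identically distributed and square-integrable, so

$$\mathbb P\Big(\sqrt\eta\max_{jm\le T/\eta}Y_j>\gamma\Big)\le(1+T/\eta)\,\mathbb P(Y_0^2>\gamma^2/\eta)\to0.$$

Therefore $\limsup_{\eta\to0}\mathbb P(\|\sqrt\eta\,\Delta(\cdot/\eta)\|_T>\sqrt\gamma+\gamma)\le4\gamma T$. The claim follows because $\sqrt\eta\,B(\cdot/\eta)$ has the law of $B$, and $\gamma$ and $T$ are arbitrary. □

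## B Deferred Proofs in §2

### B.1 Proof of Lemma 2.2

*Proof.* Let $R_n=\eta\sum_{k=1}^n(\boldsymbol\Sigma-\mathbf x_k\mathbf x_k^\top)\mathbf u_{k-1}$. Summing (1.3) up to $n=\lfloor t/\eta\rfloor$ gives

$$U^\eta(t)+\boldsymbol\Sigma\int_0^tU^\eta(s)\,\mathrm ds=F^\eta(t)+R_n+(t-n\eta)\boldsymbol\Sigma\mathbf u_n.$$

This has the form (2.1), so linearity of $L$ and (2.2) yield

$$\|U^\eta-LF^\eta\|_T\le(1+p)\Big(\max_{n\le T/\eta}\|R_n\|+p\eta\|U^\eta\|_T\Big). \tag{B.1}$$

We now divide by the running maximum. Put $m_0=0$ and, with the convention $0/0=0$,

$$m_k=\max_{j<k}\|\mathbf u_j\|,\qquad\mathbf h_k=\frac{\mathbf u_{k-1}}{m_k},\qquad M_n=\eta\sum_{k=1}^n(\boldsymbol\Sigma-\mathbf x_k\mathbf x_k^\top)\mathbf h_k.$$

Write $M^*=\max_{n\le T/\eta}\|M_n\|$. Summation by parts gives

$$R_n=\sum_{k=1}^nm_k(M_k-M_{k-1})=\sum_{k=1}^n(m_k-m_{k-1})(M_n-M_{k-1}).$$

For $n\le T/\eta$, the weights $m_k-m_{k-1}$ are nonnegative and sum to $m_n\le\|U^\eta\|_T$. Hence $\|R_n\|\le2M^*\|U^\eta\|_T$, and (B.1) gives (2.3) with

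$$\delta_\eta=(1+p)(2M^*+p\eta).$$

It remains to show that $\mathbb EM^*\to0$. Split $\mathbf x_k\mathbf x_k^\top=A_k'+A_k''$, where $A_k'=\mathbf x_k\mathbf x_k^\top\mathbf 1\{\|\mathbf x_k\|^2\le K\}$. Then

$$M_n=\eta\sum_{k=1}^n(\mathbb EA_k'-A_k')\mathbf h_k+\eta\sum_{k=1}^n(\mathbb EA_k''-A_k'')\mathbf h_k.$$

The vector $\mathbf h_k$ has norm at most $1$. It is determined by $\boldsymbol\theta^{(0)}$ and the first $k-1$ samples, which together are independent of $\mathbf x_k$. So the first term is a martingale whose increments have second moment at most $\eta^2\,\mathbb E\|A_k'\|^2\le\eta^2K^2$. Applying Doob's inequality to the first term and the triangle inequality to the second, we get

$$\mathbb EM^*\le2K\sqrt{\eta T}+2T\,\mathbb E\big[\|\mathbf x\|^2\mathbf 1\{\|\mathbf x\|^2>K\}\big].$$

With $K=\eta^{-1/4}$, both terms tend to zero because $\mathbb E\|\mathbf x\|^2<\infty$. □

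If $\kappa<\infty$, Doob's inequality applied to $M$ itself gives $\mathbb EM^*\le2\sqrt{\kappa\eta T}$, which proves (2.6).

### B.2 Proof of Theorem 2.3

*Proof.* Define a scale $c$ and a continuous random path $f$ by

$$\begin{aligned}&\text{case (i):}&&c=1,&&f(t)=\boldsymbol\Theta_0^a-\boldsymbol\theta_*;\\&\text{case (ii):}&&c=\sqrt\eta,&&f(t)=\boldsymbol\Theta_0^b+\sigma\boldsymbol\Sigma^{1/2}\boldsymbol W(t).\end{aligned}$$

The vectors $\varepsilon_k\mathbf x_k$ are i.i.d. with mean zero and covariance $\sigma^2\boldsymbol\Sigma$, and they are independent of $\mathbf u_0$. Proposition A.1 therefore gives $F^\eta/c\Rightarrow f$ in both cases. In case (i), the random walk carries an extra factor $\sqrt\eta$ and vanishes. By continuous mapping, $LF^\eta/c\Rightarrow Lf$, and $\|LF^\eta/c\|_T$ is bounded in probability for each $T$.

On the event $\{\delta_\eta\le1/2\}$, whose probability tends to one, (2.3) implies $\|U^\eta\|_T\le2\|LF^\eta\|_T$. Using (2.3) again on this event,

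$$\|U^\eta/c-LF^\eta/c\|_T\le2\delta_\eta\,\|LF^\eta/c\|_T.$$

The right side tends to zero in probability, so $U^\eta/c\Rightarrow Lf$ by Slutsky's lemma.

Finally, (2.1) with this $f$ is the integral form of (2.4) for $g=\boldsymbol\Theta^a-\boldsymbol\theta_*$ in case (i), and of (2.5) for $g=\boldsymbol\Theta^b$ in case (ii). Thus $Lf$ is the required limit. □

## C Deferred Proofs in §3

### C.1 Proof of Proposition 3.1

*Proof.* Let $\mathbf x$ have a rotation-invariant density with $\boldsymbol\Sigma=\mathbf I$ and $\mathbb E\|\mathbf x\|^4=\infty$. A rescaled multivariate $t$ law with three degrees of freedom will do. Let $\varepsilon\sim\mathcal N(0,1)$ be independent of $\mathbf x$. It suffices to treat the truncated iteration, since $k_0=p$ gives (1.2).

Given the past and $\mathbf x_k$, each coordinate of the update before truncation has a density, almost surely. At least one coordinate is kept, so $\mathbf u_k\ne0$ almost surely for $k\ge1$. For any fixed $\mathbf u\ne0$, rotation invariance gives

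$$\mathbb E\|(\varepsilon-\mathbf x^\top\mathbf u)\mathbf x\|^2=p+\|\mathbf u\|^2\,\mathbb E\|\mathbf x\|^4/p=\infty.$$

Hence, for $N\ge2$, the $N$th update before truncation has infinite second moment given the past. Truncation keeps a largest coordinate, and so keeps at least a fraction $1/p$ of the squared norm. The claim follows. □

### C.2 Proof of Proposition 3.2

Part (i) is the Ornstein-Uhlenbeck computation of Fan et al. (2018). Part (ii) is the standard covariance argument (Bach & Moulines, 2013; Jain et al., 2017).

*Proof.* As a principal submatrix of $\boldsymbol\Sigma$, the matrix $\boldsymbol\Sigma_Z$ satisfies $\boldsymbol\Sigma_Z\succeq\alpha_X\mathbf I$.

(i) The vector $\boldsymbol\Psi(N)-\boldsymbol\psi_*$ has mean $e^{-\eta N\boldsymbol\Sigma_Z}(\boldsymbol\psi^{(0)}-\boldsymbol\psi_*)$ and covariance

$$\eta^2\sigma^2\int_0^N\boldsymbol\Sigma_Ze^{-2\eta s\boldsymbol\Sigma_Z}\,\mathrm ds\preceq\frac{\eta\sigma^2}{2}\mathbf I.$$

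Adding the squared norm of the mean to the trace of the covariance gives the bound.

(ii) Let $C_k=\mathbb E[(\boldsymbol\psi^{(k)}-\boldsymbol\psi_*)(\boldsymbol\psi^{(k)}-\boldsymbol\psi_*)^\top]$. Since $y=\mathbf z^\top\boldsymbol\psi_*+\varepsilon$, Assumption 2.1(i) and (ii) give

$$C_k=\mathcal T(C_{k-1})+\eta^2\sigma^2\boldsymbol\Sigma_Z,\qquad\mathcal T(C)=\mathbb E\big[(\mathbf I-\eta\mathbf z\mathbf z^\top)C(\mathbf I-\eta\mathbf z\mathbf z^\top)\big].$$

The linear map $\mathcal T$ preserves the semidefinite order, and the moment condition gives $\mathcal T(\mathbf I)\preceq\mathbf I-\eta\boldsymbol\Sigma_Z$. By induction,

$$C_k\preceq\mathcal T^k(C_0)+\eta\sigma^2\mathbf I.$$

For $C\succeq0$ we have $\operatorname{tr}\mathcal T(C)=\operatorname{tr}(C\,\mathcal T(\mathbf I))\le e^{-\alpha_X\eta}\operatorname{tr}C$. Taking traces at $k=N$ finishes the proof. □
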